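# The Convergence Rate of Separating Hyperplanes for Mixed-Binary Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eggen, Kronqvist, Lundell and Volkwein compute separating hyperplanes with the moment-/sums-of-squares hierarchy and prove convergence to the optimal depth when the feasible set has an interior point. We determine the rate for sets with $p$ binary variables, where $p$ may be much larger than the relaxation order $r$. We fix the degree and the numbers of continuous variables and of constraints involving them. The constraints have integer coefficients of polynomial size, and the point to be separated has binary entries in the binary coordinates. Then the error is $O((p+r)\log^4 r/r^3)$ once $r^2/(p+r)$ exceeds a constant multiple of the optimal depth plus $\log^2 r$. No convexity or regularity is assumed. For $r\ge p^{1/2+\delta}$ with fixed $\delta>0$, this bound is sharp in the worst case, including the logarithm.

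**Keywords.** Mixed-integer nonlinear programming, cutting planes, polynomial optimization, convergence rates

## 1 Introduction

Outer approximation methods repeatedly cut off the solution $\bar x$ of a mixed-integer linear relaxation from the feasible set $M$. The largest possible depth of such a cut is the distance $D$ from $\bar x$ to $\operatorname{conv}(M)$. For polynomial constraints, Eggen, Kronqvist, Lundell and Volkwein [Egg+26] compute cuts with the moment-/SOS-hierarchy of Lasserre [Las01]. Their main result [Egg+26, Theorem 3.11] gives strong duality, attainment, and convergence $\rho_r\to D$ of the depth at order $r$. It provides no rate. It also assumes an interior point, which does not exist once a binary variable is modeled by $y_i^2=y_i$.

Two lines of work bear on the rate. The first makes Putinar's Positivstellensatz [Put93] effective. After bounds that depend on a Łojasiewicz exponent (see [HVZ26]), the optimal worst-case rate $\Theta(\log^4r/r^2)$ was obtained in [Blo+26] and [ZG26]. These results apply to every fixed mixed-binary problem. However, their constants and starting order depend on the problem in an unspecified way, so they give no guarantee at orders below the number $p$ of binary variables.

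The second line concerns purely binary problems, where the hierarchy is exact at order about $p$ (see [Lau03]). Orders near $\sqrt p$ are known to suffice for particular symmetric knapsack and covering problems [KPW21; KSZ26].

We determine the joint dependence on $p$ and $r$. Fix the degree and the numbers of continuous variables and of constraints involving them. Suppose that the constraints have integer coefficient vectors of 1-norm at most $H$, and that the binary coordinates of $\bar x$ are 0 or 1, as they are in the algorithm of [Egg+26]. Our main result is

$$
D-\rho_r\le C\,\frac{(p+r)\log^4(rH)}{r^3}\qquad\text{whenever}\qquad \frac{r^2}{p+r}\ge C\big(D+\log^2(rH)\big),
$$

with $C$ independent of $p$ and of the coefficients. For $r\ge p$, this is the optimal continuous rate with a uniform constant. Between $\sqrt p$ and $p$ there is a different regime, with error $p/r^3$ up to logarithms.

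We also show that this regime is not an artifact of the proof. For all large $r\ge p^{1/2+\delta}$, some instance with $D\le3$ and $H\le9r^7$ attains the bound up to a factor depending only on $\delta$. The reason is that a certificate of order $r$ can only afford multipliers of size about $\exp(r^2/p)$ for the continuous subproblems, and smaller multipliers require a higher degree.

Section 2 fixes the setting. Section 3 assembles certificates for the continuous subproblems into one certificate. Section 4 proves a trade-off between degree and size and deduces the main result (Theorem 4.4). Section 5 obtains optimal hyperplanes at finite order under SOS-convexity and a margin condition. Section 6 contains the lower bounds.

## 2 Preliminaries

### 2.1 Definitions and Notation

Write $x=(y,z)\in\mathbb R^p\times\mathbb R^n$, $|y|=\sum_i y_i$ and $\varphi_i=1-z_i^2$. The continuous variables are scaled to the *box* $[-1,1]^n$. We consider a nonempty set

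$$
M=\{(y,z)\in\{0,1\}^p\times[-1,1]^n \mid g_j(y,z)\ge0\text{ for all }j\}.
$$

The finitely many polynomials $g_j$ have degree at most $d$ and satisfy $\|g_j\|_1\le H$, where $d,H\ge2$ and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. At most $k$ of them involve $z$. The number of the others is not restricted. The *fiber* of $a\in\{0,1\}^p$ is $\{z\mid(a,z)\in M\}$.

We write $T_m$ for the Chebyshev polynomial of degree $m$. Logarithms are natural, and the positive constants $c,C$ may change from line to line.

### 2.2 The moment-/SOS-hierarchy

Let $\Sigma_r$ be the cone of sums of squares of polynomials of degree at most $r$. For a tuple $G$, the truncated quadratic module $Q_r(G)$ consists of the sums $\sigma_0+\sum_j\sigma_jG_j$ with SOS multipliers in which every term has degree at most $2r$. We abbreviate

$$
Q_r=Q_r\big(g,\varphi,\pm(y_1^2-y_1),\dots,\pm(y_p^2-y_p)\big),
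$$

and write $P\equiv P'$ if $P=P'$ on $\{0,1\}^p\times\mathbb R^n$. Three standard facts are used throughout.

**(F1)** If $P\equiv0$ and $\deg P\le2r$, then $P\in Q_r$. Indeed, $P=\sum_iP_i(y_i^2-y_i)$, where each $P_i$ is a difference of elements of $\Sigma_{r-1}$.

**(F2)** If $\deg P\le2r$, then $\|P\|_1\pm P\in Q_r$. For $P\in\mathbb R[z]$, these polynomials lie in $Q_r(\varphi)$. Indeed, telescoping gives $1-\mu^2\in Q_r$ for monomials $\mu$ of degree at most $r$, and
$$2(1\pm\mu\mu')=(\mu\pm\mu')^2+(1-\mu^2)+(1-\mu'^2).$$
In particular, affine functions that are nonnegative on the box lie in $Q_1(\varphi)$.

**(F3)** (Markov–Lukács) A univariate polynomial of degree at most $2m+1$ that is nonnegative on $[t_0,t_1]$, $t_0<t_1$, equals $(t-t_0)s_1+(t_1-t)s_2$ with $s_1,s_2\in\Sigma_m$.

We need to control the size of multipliers as well as their degree.

**Definition 2.1.** An *$(r_0,B)$-certificate* for $f\in\mathbb R[z]$ with respect to polynomials $G_j\in\mathbb R[z]$ consists of multipliers $\sigma_j\in\Sigma_{r_0}$ in the variables $z$ with

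$$
f-\sum_j\sigma_jG_j\in Q_{r_0}(\varphi)\qquad\text{and}\qquad B-\sum_j\sigma_j\in Q_{r_0}(\varphi).
$$

We call $r_0\ge1$ its *order* and $B$ its *size*.

### 2.3 Separating Hyperplanes

Throughout, $\bar x=(\bar y,\bar z)\in\{0,1\}^p\times[-1,1]^n$ and $D=\operatorname{dist}_1(\bar x,\operatorname{conv}M)$. With $w_h$ the gradient of an affine function $h$, the hierarchy of [Egg+26] is

$$
\rho_r=\sup\{h(\bar x)\mid h\text{ affine},\ -h\in Q_r,\ \|w_h\|_\infty\le1\}.\tag{$\mathrm{SOS}_r^{\mathrm{HYP}}$}
$$

Clearly $0\le\rho_r\le D$. Replacing some $y_i$ by $1-y_i$ preserves $D$, $\rho_r$ and integrality of the coefficients, and multiplies $H$ by at most $2^d$. We therefore assume from now on that $\bar y=0$. Put

$$\omega=2\,\#\{i\mid|\bar z_i|<1\}\le2n.$$

**Lemma 2.2.** *There is an affine function $h^*=D-|y|+w^\top(z-\bar z)$ with $\|w\|_\infty\le1$ such that $h^*\le0$ on $M$ and $w^\top(z-\bar z)\le\omega$ on the box.*

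*Proof.* Convex separation gives $h\le0$ on $M$ with $h(\bar x)=D$ and $\|w_h\|_\infty\le1$ (cf. [Egg+26, Proposition 3.2]). Keep $h(\bar x)$ fixed. Change the coefficient of $x_i$ to $-1$ if $\bar x_i$ is at its lower bound, and to $1$ if it is at its upper bound. This does not increase $h$ on $M$. Only coordinates with $|\bar z_i|<1$ now contribute positively to $w^\top(z-\bar z)$, each at most 2. □

Let $\mathcal L_r$ be the set of linear functionals $L$ on polynomials of degree at most $2r$ with $L(1)=1$ and $L\ge0$ on $Q_r$. As in [JH16], strong duality needs no interior point of $M$.

**Lemma 2.3.** *For affine $f$, we have $\inf\{\varepsilon\mid f+\varepsilon\in Q_r\}=\max_{L\in\mathcal L_r}L(-f)$. Moreover, $\rho_r=\min_{L\in\mathcal L_r}\|\bar x-L(x)\|_1$.*

*Proof.* By (F2), the polynomial 1 is an interior point of $Q_r$ and $\mathcal L_r$ is compact. Conic duality gives the first claim. Thus $\rho_r=\max_{\|w\|_\infty\le1}\min_Lw^\top(\bar x-L(x))$, and the minimax theorem gives the second. □

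The supremum $\rho_r$ need not be attained. For the constraint $-z^2\ge0$ and $\bar z=1$, we have $\rho_r=1$ but $-z\notin Q_r$.

## 3 Separating Hyperplanes for Mixed-Binary Problems

By Lemma 2.2, only fibers with $|a|<D+\omega$ need a certificate for $h^*\le0$. We isolate them by a polynomial that combines exact zeros with Chebyshev-type decay. Such products go back to [KLS96] and are used for SOS certificates in [KPW21]. The degree we obtain parallels the approximate degree of symmetric Boolean functions [Wol08]. Decomposition over vectors of small weight is familiar from [KMN11].

**Lemma 3.1.** *For integers $1\le N\le p$, there is a univariate polynomial $q$ of degree at most $25\sqrt{pN}$ with $q(0)=1$, $q(1)=\dots=q(N)=0$ and*

$$
\binom vt q(v-t)^2\le256^{\,t-N}\qquad\text{for }t=0,\dots,N-1\text{ and all real }v\in[N,p].
$$

*Proof.* Let $m=\lceil\sqrt{p/N}\rceil$. Then $T_m(1+2N/p)\ge1+2m^2N/p\ge3$, so

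$$
\pi(j)=\left(\frac{T_m(1-2j/p)-1}{T_m(1+2N/p)-1}\right)^2
$$

maps $[0,p]$ into $[0,1]$, with $\pi(0)=0$ and $\pi(-N)=1$. Hence $F(j)=(1-\pi(j))/(1+j/N)$ is a polynomial of degree $2m-1$ with $F(0)=1$ and $|F(j)|\le(1+j/N)^{-1}$ on $[0,p]$.

Put $\ell(j)=\prod_{i=1}^N(1-j/i)$ and $q=\ell F^{8N}$. The degree and the values at $0,\dots,N$ are as stated. We claim that

$$
\binom{t+j}{t}\ell(j)^2\le(1+j/N)^{8N}\qquad\text{for real }j\ge1.\tag{1}
$$

If $j\ge N$, both $\binom{t+j}t$ and $|\ell(j)|$ are at most $(N+j)^N/N!\le e^N(1+j/N)^N$. Then (1) follows from $e^3\le2^5$.

If $j<N$, put $l=\lfloor j\rfloor$. Then $|\ell(j)|\le\binom Nl^{-1}$ and

$$
\binom{t+j}t\le\frac{N+l+1}{l+1}\binom{N+l}l\le\binom Nl\binom{N+l}l .
$$

The left side of (1) is therefore at most

$$
\binom{N+l}l\Big/\binom Nl=\prod_{i=1}^l\Big(1+\frac l{N-l+i}\Big)\le\binom{2l}l\le4^j .
$$

Since $2^j\le(1+j/N)^N$ on $[0,N]$, this proves (1).

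With $j=v-t\ge N-t$, we conclude that $\binom vtq(j)^2\le(1+j/N)^{-8N}\le2^{-8(N-t)}$. □

**Lemma 3.2.** *Let $N<p$. Suppose that a univariate polynomial $P$ of degree at most $N+2m$ vanishes at $0,\dots,N-1$ and is nonnegative on $[N,p]$. Then $P(|y|)\equiv\sigma$ for some $\sigma\in\Sigma_{N+m+1}$.*

*Proof.* By (F3), $P(v)=\binom vN\big((v-N)s_1+(p-v)s_2\big)$ with $s_1,s_2\in\Sigma_m$. Now use $\binom vN(v-N)=(N+1)\binom v{N+1}$, together with

$$
\binom{|y|}t\equiv\sum_{a\in\{0,1\}^p,\,|a|=t}(y^a)^2\qquad\text{and}\qquad p-|y|\equiv\sum_i(1-y_i)^2.\qquad□
$$

The next result allows real coefficients and any number of constraints.

**Theorem 3.3.** *Let $\varepsilon\ge0$. Suppose that $\varepsilon-h^*(a,\cdot)$ has an $(r_0,B)$-certificate with respect to $g(a,\cdot)$ for every $a\in\{0,1\}^p$ with $|a|<D+\omega$. Put*

$$N=2\lceil D+\omega\rceil+\lceil\log(2+HB)\rceil .$$

*If $r\ge r_0+d+26\sqrt{pN}$, then $\varepsilon-h^*\in Q_r$, and hence $\rho_r\ge D-\varepsilon$.*

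*Proof.* Write $u=|y|$, $s=\lceil D+\omega\rceil$ and $f=\varepsilon-h^*=u+f_0(z)$. By Lemma 2.2, $f_0+s\in Q_1(\varphi)$. So $f(a,\cdot)\in Q_1(\varphi)$ when $|a|\ge s$. For $|a|<s$, let $\sigma_{a,j}$ be the given multipliers.

Suppose first that $N\ge p$, and let $\chi_a$ be the multilinear indicator of $a$. Then $f\equiv\sum_a\chi_a^2f(a,\cdot)$ and $\chi_a^2g_j(a,\cdot)\equiv\chi_a^2g_j$. Hence $f\in Q_{r_0+d+p}\subseteq Q_r$.

Now let $N<p$, and take $q$ from Lemma 3.1. Write $P\succeq P'$ for $P-P'\in Q_r$. Every certificate below has order at most $r_0+d+N+\deg q\le r$.

*Step 1: one fiber.* Let $|a|=t<N$ and $A_a=(y^aq(u-t))^2$. We have

$$
(y^a)^2(u-t)\equiv\sum_{i:\,a_i=0}(y^ay_i)^2.\tag{2}
$$

Up to $\equiv$, only those terms $c_\mu\mu$ of $g_j$ that contain some $y_i$ with $a_i=0$ contribute to $(y^a)^2(g_j-g_j(a,\cdot))$. For such a term, (F2) gives

$$(y^a)^2(|c_\mu|y_i-c_\mu\mu)\equiv(y^ay_i)^2(|c_\mu|-c_\mu\mu)\in Q_{t+1+d}.$$

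Summing and using (2), we obtain

$$
(y^a)^2\big(H(u-t)-g_j+g_j(a,\cdot)\big)\in Q_{t+1+d}.\tag{3}
$$

By (2), $A_af\succeq A_af(a,\cdot)$. Thus $A_af\succeq0$ if $t\ge s$. If $t<s$, then Definition 2.1, (3) and (2) give

$$
A_af\succeq A_a\sum_j\sigma_{a,j}\,g_j(a,\cdot)\succeq A_a\sum_j\sigma_{a,j}\big(g_j-H(u-t)\big)\succeq-HB\,(u-t)A_a .
$$

*Step 2: summation.* Define

$$
W(v)=\sum_{t<N}\binom vtq(v-t)^2,\qquad E(v)=\sum_{t<s}(v-t)\binom vtq(v-t)^2 .
$$

Summing Step 1 over $|a|<N$ yields $W(u)f\succeq-HB\,E(u)$. Therefore

$$
f\succeq(1-W(u))(f_0+s)+R(u),\qquad R(v)=(1-W(v))(v-s)-HB\,E(v).
$$

At $v=0,\dots,N-1$, we have $W=1$ and $E=0$. On $[N,p]$, Lemma 3.1 gives $W\le1/255$. Since $N\ge2s$ and $256^{N-s}\ge HB$, it also gives

$$
HB\,E(v)\le HB\,v\,\frac{256^{s-N}}{255}\le\frac{2(v-s)}{255}.
$$

Thus Lemma 3.2 applies to both $1-W$ and $R$ with $m=\deg q$, and $f\succeq0$. □

## 4 Nonconvex Case

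In this section $n\ge1$, and all constants depend only on $n,d,k$.

We follow the route of [ZG26]: start from a Krivine–Stengle identity, remove products of constraints by Newman's construction [New64], and remove the denominator by Chebyshev polynomials (cf. [Ste96]). Two further properties are needed here. The bounds must be uniform in the constraints, and the size must be adjustable separately from the degree. We begin with a standard gap estimate.

**Lemma 4.1.** *Let $G_1,\dots,G_k\in\mathbb Z[z]$ have degree at most $d$ and $\|G_j\|_1\le H$, and let $\varphi_1,\dots,\varphi_n$ be among them. If $G\ge0$ has no real solution, then $\min_jG_j\le-H^{-C}$ on $\mathbb R^n$.*

*Proof.* The number $\eta=-\max_z\min_jG_j(z)$ exists and is positive. By quantifier elimination, the graph of $\eta$ as a function of the coefficients is described by sign conditions on finitely many integer polynomials that depend only on $n,d,k$.

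After substituting the coefficients of $G$, these conditions describe a single point. So one of the resulting univariate polynomials is nonzero and vanishes at $\eta$. Its coefficients are integers of absolute value at most $H^C$, and Cauchy's root bound gives the claim. □

**Lemma 4.2.** *Let $G_1,\dots,G_k\in\mathbb R[z]$ have degree at most $d$ and $\|G_j\|_1\le1$. Suppose that $\min_jG_j\le-4\delta$ on $\mathbb R^n$, where $0<\delta\le1/8$. Then $-1$ has a certificate with respect to $G$ of order at most $C\log(1/\delta)$ and size at most $\exp(C\log^2(1/\delta))$.*

*Proof. Step 1: the degree.* We show that $-1\in\mathcal Q:=Q_m(G_1+2\delta,\dots,G_k+2\delta,\varphi)$ for a suitable $m\le C\log(1/\delta)$.

Put $t_j=(G_j+3\delta)/2$. A subscript $I\subseteq\{1,\dots,k\}$ denotes the product over $j\in I$. The system $t_1,\dots,t_k\ge0$ is infeasible. The Positivstellensatz with degree bounds [LPR20, Theorem 1.4.2] gives

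$$
-1=\sum_Is_It_I\qquad\text{with SOS polynomials }s_I\text{ of degree at most }C.\tag{4}
$$

By (F2) and (F3), $P(t_j)\in\mathcal Q$ whenever $P\ge0$ on $[\delta/2,1]$ and $d(\deg P+1)\le m$.

Choose $\gamma\in\mathbb N$, depending only on $k$, such that $\kappa=9\cdot3^{-\gamma}$ satisfies $(1+\kappa)^k\le2$. With $\nu=\lceil\log_4(2/\delta)\rceil$, write

$$
\Phi(\xi)=\prod_{i=0}^\nu(\xi+2^{-i})^\gamma=U(\xi^2)+\xi V(\xi^2).
$$

Let $t=\xi^2\in[\delta/2,1]$ with $\xi>0$. One of the nodes $2^{-i}$ lies in $[\xi/2,\xi]$, so $|\Phi(-\xi)|\le3^{-\gamma}\Phi(\xi)$. Hence $U(t)\ge\Phi(\xi)/3$ and

$$
|tV(t)^2-U(t)^2|=|\Phi(\xi)\Phi(-\xi)|\le\kappa U(t)^2 .
$$

Regard the $t_j$ temporarily as indeterminates. Put $U_j=U(t_j)$ and $V_j=V(t_j)$, and define $b_j$ by $t_jV_j^2=U_j^2(1+\kappa b_j)$. Then $U_j^2b_j$ is a polynomial, and $U_j^4(1-b_j^2)$ is a polynomial that is nonnegative on $[\delta/2,1]$. For $J\subseteq I$, we have the polynomial identities

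$$
2U_I^4(1+b_J)=\big(U_I^2(1+b_J)\big)^2+\sum_{j\in J}U_j^4(1-b_j^2)\Big(U_{I\setminus\{j\}}^2\prod_{i\in J,\,i<j}b_i\Big)^2,
$$

$$
t_IU_I^2V_I^2=\big(2-(1+\kappa)^{|I|}\big)U_I^4+\sum_{\emptyset\ne J\subseteq I}\kappa^{|J|}U_I^4(1+b_J).
$$

All degrees are $O(\nu)$. Multiplying (4) by $\Delta=\prod_j(U_jV_j)^2$ therefore gives $-\Delta\in\mathcal Q$.

The polynomials $U,V$ have positive coefficients, so $(UV)^2\ge\tau:=(U(0)V(0))^2>0$ on $[0,1]$. Telescoping gives $\Delta-\tau^k\in\mathcal Q$, and thus $-1\in\mathcal Q$.

*Step 2: the size.* We now have multipliers $\sigma_j\in\Sigma_m$ with

$$
-1-\sum_j\sigma_j(G_j+2\delta)\in Q_m(\varphi).\tag{5}
$$

Their sum $\sigma$ is not the zero polynomial. Let $\zeta$ maximize it on the box, so that $\sigma(\zeta)>0$.

Let $\Gamma$ be the equidistant grid in the box with $2m+1$ points per axis. Its Lagrange polynomials $\ell_\xi$, $\xi\in\Gamma$, have degree at most $2nm$ and satisfy $\|\ell_\xi\|_1\le6^{2nm}$, because each univariate factor has norm at most $(2m)^{2m}/(m!)^2\le(2e)^{2m}$.

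Put $\lambda=\delta/(2d)$ and $A_\xi(z)=(1-\lambda)z+\lambda\xi$. Then $\|G_j\circ A_\xi-G_j\|_1\le2d\lambda=\delta$ and

$$
\varphi_i\circ A_\xi=(1-\lambda)\varphi_i+\lambda\varphi_i(\xi)+\lambda(1-\lambda)(z_i-\xi_i)^2\in Q_1(\varphi).
$$

Compose (5) with $A_\xi$, apply (F2), and sum over $\xi$. With $\tilde\sigma_j=\sum_\xi\sigma_j\circ A_\xi$ and $\tilde\sigma=\sum_j\tilde\sigma_j$, this gives

$$
-\delta\tilde\sigma-\sum_j\tilde\sigma_jG_j\in Q_{m+d}(\varphi).\tag{6}
$$

For any polynomial $P$ of degree at most $m$, interpolation in $\xi$ yields

$$
P(\zeta)=\sum_{\xi\in\Gamma}c_\xi(z)P(A_\xi(z)),\qquad c_\xi(z)=\ell_\xi\Big(\frac{\zeta-(1-\lambda)z}\lambda\Big).
$$

Here $\|c_\xi\|_1\le K:=(12/\lambda)^{2nm}$, so $K^2-c_\xi^2\in Q_{2nm}(\varphi)$. The Cauchy–Schwarz inequality has an SOS remainder, and hence

$$|\Gamma|K^2\sum_\xi(P\circ A_\xi)^2-P(\zeta)^2\in Q_{Cm}(\varphi).$$

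Summing over the squares in $\sigma$ shows that $\delta\tilde\sigma-\tau'\in Q_{Cm}(\varphi)$, where $\tau'=\delta\sigma(\zeta)/(|\Gamma|K^2)$.

By (6), the multipliers $\tilde\sigma_j/\tau'$ certify $-1$. Since $0\le\tilde\sigma\le|\Gamma|\sigma(\zeta)$ on the box, interpolation on $\Gamma$ gives

$$\|\tilde\sigma/\tau'\|_1\le|\Gamma|^36^{2nm}K^2/\delta\le\exp(C\log^2(1/\delta)).$$

Now (F2) completes the proof. □

**Proposition 4.3.** *Let $G_1,\dots,G_k\in\mathbb Z[z]$ have degree at most $d$ and $\|G_j\|_1\le H$. Let $f$ be affine with $\|f\|_1\le2n+1$ and nonnegative on the possibly empty set $\{z\in[-1,1]^n\mid G\ge0\}$. Let $0<\varepsilon\le1/2$ and $\Lambda=\log(H/\varepsilon)$. For every integer $m\ge C\Lambda^2$, the polynomial $f+\varepsilon$ has an $(r_0,B)$-certificate with respect to $G$ with*

$$
r_0\le C\Big(m+\frac{\Lambda^4}{m\varepsilon}\Big)\qquad\text{and}\qquad B\le C\cdot36^m .
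$$

*Proof.* Put $f_1=f/(4n+2)$, $\varepsilon_1=\varepsilon/(20n+10)$ and $K=\lceil(n+1)/\varepsilon_1\rceil$. Round the coefficients of $f_1+2\varepsilon_1$ to multiples of $1/K$. The result $F$ satisfies $\|F\|_1\le1$, and $f_1+\varepsilon_1\le F\le f_1+3\varepsilon_1$ on the box. It suffices to certify $F+2\varepsilon_1$.

The integer system $G\ge0$, $\varphi\ge0$, $-KF\ge0$ is infeasible. Apply Lemma 4.1, divide by $\max(H,K)$, and apply Lemma 4.2. After absorbing the multiples of the $\varphi_i$, we obtain SOS polynomials $\sigma,\sigma_j$ of degree $O(\Lambda)$ and $B_1=\exp(C\Lambda^2)$ with

$$
\sigma F-1-\sum_j\sigma_jG_j\in Q_{C\Lambda}(\varphi),\qquad B_1-\sigma-\sum_j\sigma_j\in Q_{C\Lambda}(\varphi).\tag{7}
$$

Put $\gamma=\varepsilon_1/B_1$ and $A=\log(4/\gamma)\le C\Lambda^2$. We may assume $m\ge2A$. Let $l$ be the smallest odd integer with $l\ge2A^2/(m^2\varepsilon_1)$, and define the polynomials

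$$
\psi(t)=\frac1{2l}\int_0^t\frac{T_l(\xi)^2}{\xi^2}\,d\xi,\qquad\Theta(t)=T_m(1-2\psi(t)).
$$

The inner polynomial $\psi$ is steep at zero and then levels off, which is what limits the size. Indeed, $|T_l(\xi)|=|\sin(l\arcsin\xi)|$ is at most $\min(1,l|\xi|)$ on $[-1,1]$, and at least $2l|\xi|/\pi$ for $|\xi|\le1/l$. Thus $\psi$ is odd and increasing, with

$$\tfrac15\min(1,lt)\le\psi(t)\le1\qquad\text{on }[0,1].$$

It follows that $|\Theta|\le1$ on $[0,1]$ and $|\Theta|\le T_m(3)\le6^m$ on $[-1,1]$. Moreover, $T_m(1+2\xi)\ge\frac12e^{m\sqrt\xi}$ for $\xi\in[0,1]$. By the choice of $l$, this gives $\Theta^2\ge e^A/4=1/\gamma$ on $[-1,-\varepsilon_1]$. Hence

$$
1-t\Theta^2,\qquad t+\varepsilon_1+\gamma\Theta^2,\qquad36^m-\Theta^2
$$

are nonnegative on $[-1,1]$. By (F3), substituting $t=F$ turns them into elements of $Q_{\deg\Theta+1}(\varphi)$.

Writing $\Theta$ for $\Theta(F)$, we have the identity

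$$
\begin{aligned}
F+2\varepsilon_1-\sum_j\gamma\Theta^2\sigma_jG_j={}&(F+\varepsilon_1+\gamma\Theta^2)+\gamma\Theta^2\Big(\sigma F-1-\sum_j\sigma_jG_j\Big)\\
&+\gamma\sigma(1-F\Theta^2)+\gamma(B_1-\sigma).
\end{aligned}
$$

By (7), the multipliers $\gamma\Theta^2\sigma_j$ certify $F+2\varepsilon_1$ at order $2ml+C\Lambda\le C(m+\Lambda^4/(m\varepsilon))$. Their size is at most $36^m$, because

$$
36^m-\gamma\Theta^2\sum_j\sigma_j=(36^m-\Theta^2)+(1-\varepsilon_1)\Theta^2+\gamma\Theta^2\Big(B_1-\sum_j\sigma_j\Big).\qquad□
$$

The main result follows by choosing the largest size that Theorem 3.3 permits.

**Theorem 4.4.** *For all $n\ge1$, $d\ge2$ and $k$, there is a constant $C$ with the following property. Let $M$ be as in Section 2.1, with integer coefficients, and let $\bar x\in\{0,1\}^p\times[-1,1]^n$. If*

$$
\beta:=\frac{r^2}{p+r}\ge C\big(D+\log^2(rH)\big),\tag{8}
$$

*then*

$$
0\le D-\rho_r\le C\,\frac{(p+r)\log^4(rH)}{r^3}.
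$$

*Proof.* Put

$$\Lambda_0=\log(rH),\qquad m=\lfloor c_1\beta\rfloor,\qquad\varepsilon=\frac{C_1\Lambda_0^4}{mr}.$$

We first choose $c_1$ small, then $C_1$ large, and finally the constant in (8) large. The constants $C'$ below do not depend on these choices.

Since $\beta\le r$, condition (8) ensures that $m\ge c_1\beta/2$ and $r^{-2}\le\varepsilon\le1/2$. Thus $\Lambda=\log(H/\varepsilon)\le2\Lambda_0$. It also ensures that $r\ge4d$, that $m\ge1+D+\log H$, and that $m$ is large enough for Proposition 4.3.

Fix $a\in\{0,1\}^p$. The function $f_a=-h^*(a,\cdot)$ is nonnegative on the fiber of $a$ and at least $-(D+\omega)$ on the box. If $a$ violates a constraint $g_j$ that does not involve $z$, then $g_j(a)\le-1$, and the constant multiplier $D+\omega$ certifies $f_a$. Otherwise the fiber is described by at most $k$ integer polynomials of norm at most $H$, and there are three cases.

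- If $f_a(0)>n+1$, then $f_a\in Q_1(\varphi)$.
- If $|f_a(0)|\le n+1$, then Proposition 4.3 applies to $f_a$.
- If $f_a(0)<-n-1$, then $f_a<0$ on the box, so the fiber is empty. Proposition 4.3 certifies $-1+\varepsilon$, and scaling by $2(D+\omega)$ gives a certificate for $f_a$.

In every case, $f_a+\varepsilon$ has an $(r_0,B)$-certificate with

$$r_0\le C'(c_1+1/C_1)\,r\le r/4\qquad\text{and}\qquad B\le C'(1+D)36^m.$$

In Theorem 3.3 we therefore have $N\le C'm$. Since $p\beta\le r^2$, we obtain $26\sqrt{pN}\le26\sqrt{C'c_1}\,r\le r/2$. That theorem now gives $D-\rho_r\le\varepsilon\le2C_1\Lambda_0^4/(c_1\beta r)$, as claimed. □

## 5 Convex Case

A polynomial is *SOS-convex* if its Hessian has the form $PP^\top$ for a polynomial matrix $P$. Affine functions and convex quadratics are examples. An SOS-convex polynomial of degree at most $d$ that is nonnegative on the box lies in $Q_d(\varphi)$ [Las15, Theorem 13.19].

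This leads to a mixed-binary counterpart of [Egg+26, Theorem 4.5]. Here the coefficients may be real, and $n$ and $k$ are arbitrary.

**Corollary 5.1.** *Let $\eta>0$. Suppose that for each $a\in\{0,1\}^p$ with $|a|<D+\omega$, all $-g_j(a,\cdot)$ are SOS-convex and one of the following holds:*

1. *$\min_jg_j(a,\cdot)\le-\eta$ on the box;*
2. *some $(a,z_0)\in M$ satisfies $g_j(a,z_0)\ge\eta$ for all constraints involving $z$.*

*Put $N=2\lceil D+\omega\rceil+\lceil\log(2+H(D+2n)/\eta)\rceil$. Then for $r\ge2d+26\sqrt{pN}$, we have $\rho_r=D$, and $h^*$ solves $(\mathrm{SOS}_r^{\mathrm{HYP}})$.*

*Proof.* Let $f_a=-h^*(a,\cdot)$. It suffices to find constants $\lambda_j\ge0$ with sum at most $(D+2n)/\eta$ such that $f_a-\sum_j\lambda_jg_j(a,\cdot)\ge0$ on the box. This polynomial is SOS-convex, so Theorem 3.3 then applies with $\varepsilon=0$ and $r_0=d$.

If $f_a\ge0$ on the box, take $\lambda=0$. Otherwise $-(D+2n)\le f_a\le2n$ there. In case 1, the minimax theorem gives a convex combination of the $g_j(a,\cdot)$ that is at most $-\eta$ on the box, and we scale it by $(D+2n)/\eta$. In case 2, Slater's condition gives Lagrange multipliers for the constraints involving $z$. Evaluation at $z_0$ shows that $\eta\sum_j\lambda_j\le2n$. □

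## 6 Lower Bounds

All constants in this section are absolute. We use *symmetrization* [MP69]: the average of a polynomial of degree $m$ over the binary vectors of weight $v$ is a polynomial in $v$ of degree at most $m$.

**Lemma 6.1.** *Let $P$ be univariate of degree at most $m$, and let $t,\nu$ be positive integers with $\nu\ge2m$. Then*

$$
P(0)^2\le\exp\big(C(1+m^2/\nu)+t/2\big)\max_{i=t,\dots,t+\nu}P(i)^2 .
$$

*Proof.* By the theorem of Coppersmith and Rivlin [CR92], the maximum of $|P|$ on $[t,t+\nu]$ exceeds its maximum at the integers of this interval by a factor of at most $\exp(C(1+m^2/\nu))$. Extrapolation to 0 costs at most $T_m(1+2t/\nu)\le\exp(2m\sqrt{t/\nu})$. Finally, $4m\sqrt{t/\nu}\le t/2+8m^2/\nu$. □

Our starting point is the continuous lower bound.

**Theorem 6.2** ([Blo+26, Theorem 2.4])**.** *Let $G=(z_1,\ z_2,\ z_1z_2z_3+z_3^5,\ 1-\|z\|_2^2)$, which describes the nonnegative part of the unit ball in $\mathbb R^3$. For all sufficiently large $m$,*

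$$
\varepsilon_m:=\inf\{\varepsilon\mid z_3+\varepsilon\in Q_m(G)\}\ge c\log^4m/m^2 .
$$

This theorem comes with a Lean certificate. A similar example with a written proof is given in [ZG26, Theorem 1.1]. We shrink the example and use the binary variables to force its multipliers to be small.

**Theorem 6.3.** *Let $p\ge0$ and $r\ge1$ satisfy $\beta=r^2/(p+r)\ge C\log(2r)$. Then there are a set $M$ with integer coefficients and $(n,d,k)=(3,5,4)$, $H\le9r^7$, and a point $\bar x\in\{0,1\}^p\times[-1,1]^3$ with $1\le D\le3$, such that*

$$
D-\rho_r\ge c\,\frac{(p+r)\log^4\beta}{r^3}.
$$

*Proof.* The hypothesis makes $\beta$ and $r$ large and implies $p\le r^2$. Put $K=1$ if $p\le8r$, and $K=\lceil p/r\rceil$ otherwise. Define

$$
g_j(y,z)=G_j(Kz)+5K^5|y|\qquad(j=1,\dots,4).
$$

Then $\|g_j\|_1\le(5p+4)K^5\le9r^7$. For binary $y\ne0$, all $g_j$ are at least 1 on the box. The function $f=|y|+z_3$ is nonnegative on $M$ and vanishes at $0\in M$. Let $\varepsilon^*=\inf\{\varepsilon\mid f+\varepsilon\in Q_r\}\in[0,1]$.

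By Lemma 2.3, some $L\in\mathcal L_r$ has $L(f)=-\varepsilon^*$. Take $\bar y=0$ and $\bar z=(L(z_1),L(z_2),-1)$. Then $1=-f(\bar x)\le D\le\|\bar x\|_1\le3$, while

$$\rho_r\le\|\bar x-L(x)\|_1=L(f)+1=1-\varepsilon^*.$$

Thus $D-\rho_r\ge\varepsilon^*$, and it remains to bound $\varepsilon^*$.

Note that $\varphi_i\in Q_1(G)$. If $p\le8r$, setting $y=0$ gives $\varepsilon^*\ge\varepsilon_r$, and the claim follows.

Now let $p>8r$, so that $\beta\le r^2/p\le2\beta$. Suppose that $f+\varepsilon\in Q_r$ with $\varepsilon\le2$, say

$$
f+\varepsilon\equiv\sigma_0+\sum_{j=1}^4\sigma_jg_j+\sum_{i=1}^3\tau_i\varphi_i.\tag{9}
$$

Let $\sigma$ be the sum of these eight SOS multipliers. For $z\in[-\frac12,\frac12]^3$ and binary $y\ne0$, (9) gives $\frac34\sigma\le p+3$. Symmetrize in $y$ and apply Lemma 6.1 with $t=1$ and $\nu=p-1$. As $\log p\le2\beta$, we get

$$\sigma(0,z)\le e^{C\beta}\qquad\text{on }[-\tfrac12,\tfrac12]^3.$$

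At $y=0$, each multiplier is a sum of at most $(r+1)^3$ squares $P^2$ with $\deg P\le r$. By Bernstein's growth inequality, a univariate polynomial of degree at most $r$ that is bounded by 1 on $[-\frac12,\frac12]$ is bounded by $e^{2r|w|}$ at $w\in\mathbb C$. Applying this in each coordinate gives

$$|P(w/K)|\le e^{C\beta+24r/K}\le e^{C_1\beta}\qquad\text{for }w\in\mathbb C^3,\ |w_i|\le4.$$

By Cauchy's estimate, the coefficient of $z^\alpha$ in $\tilde P(z)=P(z/K)$ is at most $e^{C_1\beta}4^{-|\alpha|}$ in absolute value. The truncation $\tilde P_m$ of $\tilde P$ at degree $m$ therefore satisfies

$$\|\tilde P^2-\tilde P_m^2\|_1\le128\,e^{2C_1\beta}2^{-m}.$$

Substitute $(0,z/K)$ in (9) and replace each $\tilde P$ by $\tilde P_m$, as in [ZG26, Lemma 3.2]. Since $1-z_i^2/K^2\in Q_1(G)$, this writes $z_3/K+\varepsilon$ as an element of $Q_{m+3}(G)$ plus a remainder of degree at most $2m+5$. The remainder has norm at most $C(r+1)^3e^{2C_1\beta}2^{-m}$, which is at most $r^{-4}$ for $m=\lceil C_2\beta\rceil$ with $C_2$ large.

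By (F2), $z_3/K+\varepsilon+r^{-4}\in Q_{m+3}(G)$. Theorem 6.2 and $K\le2r/\beta$ now give

$$
\varepsilon^*\ge\frac{\varepsilon_{m+3}}K-r^{-4}\ge c\,\frac{\log^4\beta}{\beta r}-r^{-4}.
$$

The last term is absorbed because $\beta r\le r^2$ and $r$ is large. □

For fixed $\delta>0$ and large $r\ge p^{1/2+\delta}$, the number $\beta$ is at least a fixed positive power of $r$. These instances then satisfy (8), and Theorems 4.4 and 6.3 agree up to a factor depending only on $\delta$.

Finally, we show that the requirement in (8) that $r^2$ be at least of order $pD$ cannot be dropped. We use a partially cropped cube (cf. [CD01]).

**Proposition 6.4.** *Let $D$ be an integer with $1\le D\le p/4$. For each $a\in\{0,1\}^p$ with $|a|<D$, impose the constraint*

$$g_a=2\sum_{a_i=0}y_i+2\sum_{a_i=1}(1-y_i)-1\ge0.$$

*Then $\bar x=0$ has distance $D$ from $\operatorname{conv}(M)$, but $\rho_r\le C(1+r^2/p)$ for every $r\ge1$.*

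*Proof.* The feasible binary vectors are those with $|y|\ge D$, which gives the distance. Let $s=\lceil C_1(1+r^2/p)\rceil$ with $C_1\ge4$ large. We may assume $s\le D$, and then $r\le p/4$.

Let $\mu$ be the probability measure on $\{|y|\ge s\}$ with $\mu(y)$ proportional to $|y|^{-3}\binom p{|y|}^{-1}$. Any continuous variables are set to 0. Then

$$\mathbb E_\mu|y|=\frac{\sum_{v=s}^pv^{-2}}{\sum_{v=s}^pv^{-3}}\le16s.$$

By Lemma 2.3, it suffices to show that $\mathbb E_\mu[P^2g_a]\ge0$ whenever $\deg P\le r$. Since $g_a(a)=-1$ and $g_a\ge1$ at all other binary vectors, it is enough to prove

$$
\sum_{y\ne a}\mu(y)P(y)^2\ge\mu(a)P(a)^2\qquad\text{for }s\le t:=|a|<D.\tag{10}
$$

Let $\bar P(j)$ be the average of $P$ over the vectors $y\ge a$ of weight $t+j$. This is a polynomial of degree at most $r$ with $\bar P(0)=P(a)$. For $t\le j\le p-t$, these vectors have total mass

$$
\mu(a)(1+j/t)^{-3}\binom{t+j}t\ge\mu(a)(1+j/t)^{t-3}\ge2^{t-3}\mu(a).
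$$

By Jensen's inequality and Lemma 6.1 with $\nu=p-2t\ge p/2$, the left side of (10) is at least

$$2^{t-3}\exp\big(-t/2-C(1+r^2/p)\big)\,\mu(a)P(a)^2.$$

Since $\log2>1/2$ and $t\ge s$, this proves (10) for large $C_1$. □

## 7 Conclusion and Outlook

For integer data and fixed $n,d,k$, the separating hyperplane hierarchy reaches accuracy $\varepsilon$ at points with binary $\bar y$ by order

$$\sqrt{p(1+D)}+(p/\varepsilon)^{1/3}+\varepsilon^{-1/2},$$

up to factors polylogarithmic in $p$, $H$ and $1/\varepsilon$. Section 6 shows that each of the three terms is needed. The middle one comes from the interaction of binary and continuous variables. These results concern the order of the hierarchy, and we do not claim that solving it is faster than enumerating the relevant fibers.

The correct power of the logarithm remains open when $r$ is very close to $\sqrt p$. It would also be useful to make the dependence on $n$ and $k$ explicit and to treat points with many fractional binary coordinates.
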